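\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}

\title{Strong stability in cardinality-constrained optimization\\ by elementary means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-5ex}

\begin{abstract}
We give a short and self-contained proof of the theorem of L\"ammel and Shikhman which characterizes strongly stable M-stationary points of cardinality-constrained optimization problems (CCOP) under CC-LICQ. The characterization consists of a condition on multipliers and a condition on determinants. If either fails, one and the same explicit perturbation creates two M-stationary points. If both hold, a single inequality gives uniqueness and existence for all nearby problems. The original proof rests on Kojima's theorem for nonlinear programming and on the Morse Lemma. We use neither, and we need no implicit function theorem or degree theory.
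\end{abstract}

{\bf Keywords: cardinality constraint, M-stationarity, strong stability, bifurcation}

\vspace{1ex}
{\bf MSC-classification: 90C26, 90C31, 90C46}

\section{Introduction}

The subject of this note is the cardinality-constrained optimization problem
\[
\mbox{CCOP}(f,h,g):\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s .
\]
The functions $f$, $h=(h_p,\,p\in P)$ and $g=(g_q,\,q\in Q)$ are of class $C^2$ on $\R^n$, the sets $P$ and $Q$ are finite, $\|x\|_0$ is the number of nonzero entries of $x$, and $s\in\{0,\ldots,n-1\}$.

\citet{ls} describe CCOP in general position and then ask which M-stationary points, degenerate or not, persist and stay locally unique under $C^2$-perturbations. Their Theorem 5 gives the complete answer under a linear independence constraint qualification. Strong stability holds exactly if a multiplier condition, called ND3, is satisfied and certain restricted Hessians have nonzero determinants of one sign. We reprove this result in full, see Theorem \ref{thm:main}. Their theorems on genericity and Morse theory are independent of it and are not treated here.

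The proof consists of three observations:
\begin{itemize}
\item[(i)] The determinant condition says that a compact family of square matrices has no singular member. This is the linearity of a determinant in each row, see Lemma \ref{lem:det}.
\item[(ii)] If either condition fails, a homogeneous linear system has a nonzero solution. For the determinant condition this follows from (i). For ND3 the system simply has more unknowns than equations. In both cases, interpolation turns the solution into two M-stationary points of a nearby problem, see Lemma \ref{lem:bif}.
\item[(iii)] If both conditions hold, M-stationarity for a nearby problem is an equation $F(z)=0$ with $\|F(z)-F(z')\|\ge\kappa\|z-z'\|$. Hence, there is at most one solution, and minimizing $\|F\|^2$ produces one.
\end{itemize}

We now compare this with earlier work. The only previous proof known to us is that of \citet{ls}; see \citet{shikhman} for a related study of switching constraints. It passes from points to strongly stable pairs and, under ND3, reduces CCOP to a nonlinear program. The whole second-order part is then quoted from Corollary 5.6 of \citet{kojima}, whose approach uses degree theory. The necessity of ND3 takes a separate argument: straightening the constraints, a first perturbation, the Morse Lemma, a further change of coordinates, and a second perturbation. Kojima's theorem has later treatments by \citet{jkt} and \citet{kk}, but these rest on implicit and inverse function theorems for Lipschitz mappings, and they do not concern ND3. The proof below needs none of these results. It uses linear algebra, first-order calculus, and compactness.

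Several of its ingredients are borrowed. Describing stability by a family of nonsingular matrices goes back to \citet{kojima} and \citet{jkt}. The sign condition in Lemma \ref{lem:bif}(a) and the use of quadratic perturbations to destroy uniqueness are known in nonlinear programming, see \citet{kk}, which is the closest predecessor of that lemma. The function in Lemma \ref{lem:fb} is the Fischer--Burmeister function from \citet{fischer}. Its properties are well known, and \citet{ffk} used it to characterize strong regularity and to reformulate Karush--Kuhn--Tucker systems as minimization problems. Finding a zero by minimizing a squared residual is the device from the proof of the inverse function theorem in \citet{spivak}. What we add is the counting argument for ND3, one perturbation serving both conditions, and an arrangement in which no stability theorem has to be quoted.

Section \ref{sec:mstat} collects the definitions concerning M-stationarity. Section \ref{sec:stab} contains the theorem and its proof.

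Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $e_i$ is a coordinate vector, and $E$ is an identity matrix. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$ componentwise, so that $u=u^+-u^-$. The restriction $H\!\restriction_T$ of a symmetric matrix to a subspace is $X^THX$, where the columns of $X$ form a basis of $T$. The sign of its determinant does not depend on the basis. For $T=\{0\}$ the determinant is $1$.

\section{M-stationary points}
\label{sec:mstat}

For a feasible point $\bar x$ we put $I_0=\{i \mid \bar x_i=0\}$ and $Q_0=\{q\in Q\mid g_q(\bar x)=0\}$.

\begin{definition}[CC-LICQ, \citet{cks}]
CC-LICQ holds at a feasible point $\bar x$ if the vectors $\nabla h_p(\bar x)$, $p\in P$, $\nabla g_q(\bar x)$, $q\in Q_0$, and $e_i$, $i\in I_0$, are linearly independent.
\end{definition}

\begin{definition}[M-stationarity, \citet{bks}]
A feasible point $\bar x$ is M-stationary if, for some multipliers $(\bar\lambda,\bar\mu,\bar\gamma)$, the Lagrange function
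\[
L(x)=f(x)-\bar\lambda^Th(x)-\bar\mu^Tg(x)-\bar\gamma^Tx
\]
satisfies $\nabla L(\bar x)=0$, and $\bar\mu_q\ge0$, $\bar\mu_qg_q(\bar x)=0$, $\bar\gamma_i\bar x_i=0$ for all $q$ and $i$.
\end{definition}

From now on, $\bar x$ is an M-stationary point satisfying CC-LICQ. Let $J$ be the disjoint union of $P$, $Q_0$ and $I_0$. We collect the active constraints and their multipliers in vectors indexed by $J$:
\[
c(x)=\big(h(x),\,g_{Q_0}(x),\,x_{I_0}\big),\qquad
\bar y=\big(\bar\lambda,\,\bar\mu_{Q_0},\,\bar\gamma_{I_0}\big).
\]
All other multipliers vanish. With $A=Dc(\bar x)$ we have $c(\bar x)=0$ and $\nabla f(\bar x)=A^T\bar y$. By CC-LICQ, $A^T$ is injective, so $\bar y$ is unique. We also set
\[
H=D^2L(\bar x),\qquad Q_+=\{q\in Q_0\mid\bar\mu_q>0\},\qquad W=Q_0\setminus Q_+ .
\]
For $Q_+\subset Q_*\subset Q_0$, let $A_*$ consist of the rows of $A$ with indices in $P\cup Q_*\cup I_0$. Its kernel is the tangent space denoted by $\mathcal{T}_{\bar x}M_*(\bar x)$ in \citet{ls}.

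\begin{remark}[Signs]
The Lagrange function displayed by \citet{ls} has plus signs in front of the $\bar\mu$- and $\bar\gamma$-terms. This is a misprint. Their definition of M-stationarity and their second-order sufficient conditions use the signs above.
\end{remark}

\section{Strongly stable M-stationary points}
\label{sec:stab}

A triple $(\wt f,\wt h,\wt g)$ of $C^2$-functions on $\R^n$ is a \emph{$\delta$-perturbation on $B(\bar x,r)$} if, on this ball, its values and partial derivatives up to order two differ from those of $(f,h,g)$ by at most $\delta$. We then write $\wt c(x)=(\wt h(x),\wt g_{Q_0}(x),x_{I_0})$.

\begin{definition}[Strong stability, \citet{kojima,ls}]
The point $\bar x$ is strongly stable if there is $r>0$ with the following property. For each $\varepsilon\in(0,r]$ there is $\delta>0$ such that, for every $\delta$-perturbation on $B(\bar x,r)$, the problem $\mbox{CCOP}(\wt f,\wt h,\wt g)$ has exactly one M-stationary point in $B(\bar x,r)$, and this point lies in $B(\bar x,\varepsilon)$.
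\end{definition}

\begin{theorem}[Characterization of strong stability, \citet{ls}]
\label{thm:main}
An M-stationary point $\bar x$ satisfying CC-LICQ is strongly stable if and only if both of the following conditions hold:
\begin{itemize}
\item[] ND3: $\|\bar x\|_0=s$, or $\bar\gamma_i\ne0$ for all $i\in I_0$.
\item[] DS: the determinants of $H\!\restriction_{\ker A_*}$, $Q_+\subset Q_*\subset Q_0$, are all positive or all negative.
\end{itemize}
\end{theorem}

We prepare the proof with three lemmas. The first one rewrites the determinant sign condition DS. Let $\Delta\subset\R^2$ be the closed disc of radius $1$ around $(1,1)$. It contains $(1,0)$ and $(0,1)$, and its elements are nonnegative and nonzero. Let $\mathcal D$ be the compact convex set of all $d=(\alpha_j,\beta_j)_{j\in J}$ with $(\alpha_j,\beta_j)\in\Delta$ for $j\in W$ and $(\alpha_j,\beta_j)=(1,0)$ for $j\notin W$. We put
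\[
K(H,A,d)=\begin{pmatrix}H&-A^T\\ \diag(\alpha)A&\diag(\beta)\end{pmatrix}.
\]

\begin{lemma}[Determinants]
\label{lem:det}
DS holds if and only if $K(H,A,d)$ is nonsingular for all $d\in\mathcal D$.
\end{lemma}

\begin{proof}
For $j\in W$, the corresponding row of the lower block is linear in $(\alpha_j,\beta_j)$. For $(\alpha_j,\beta_j)=(0,1)$ it is a row of the identity matrix, and deleting it together with its column does not change the determinant. Hence,
\begin{equation}
\label{eq:expand}
\det K(H,A,d)=\sum_{Q_+\subset Q_*\subset Q_0}\Big(\prod_{j\in Q_*\setminus Q_+}\alpha_j\prod_{j\in Q_0\setminus Q_*}\beta_j\Big)\det K_*,
\qquad K_*=\begin{pmatrix}H&-A_*^T\\A_*&0\end{pmatrix}.
\end{equation}
Let the columns of $X$ be a basis of $\ker A_*$, and choose $Y$ with $A_*Y=E$. The change of basis $(X,Y)$ in $\R^n$ shows that $K_*$ is congruent to
\[
\begin{pmatrix}X^THX&X^THY&0\\Y^THX&Y^THY&-E\\0&E&0\end{pmatrix},
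\]
whose determinant is $\det(X^THX)$. Thus, $\det K_*$ has the sign of $\det (H\!\restriction_{\ker A_*})$.

The weights in \eqref{eq:expand} are nonnegative with sum $\prod_{j\in W}(\alpha_j+\beta_j)>0$, so DS implies nonsingularity. Conversely, if $\det K(H,A,\cdot)$ has no zero on the convex set $\mathcal D$, it has constant sign there. Every $\det K_*$ is among its values, and DS follows.
\end{proof}

The second lemma is our only source of instability.

\begin{lemma}[Bifurcation]
\label{lem:bif}
Let $(\xi,\eta)\ne0$ solve $H\xi=A^T\eta$, and put $u=A\xi$. Then $\bar x$ is not strongly stable in each of the following cases:
\begin{itemize}
\item[(a)] $u_j=0$ for all $j\notin W$, and $u_j\eta_j\le0$ for all $j\in W$;
\item[(b)] $\|\bar x\|_0<s$, and there is $i\in I_0$ such that $\bar\gamma_i=0$ and $u_j=0$ for all $j\ne i$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $A^T$ is injective, $\xi\ne0$, and we may assume $\|\xi\|=1$. Put
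\[
(u^0,\eta^0)=(u^-,\eta^-),\qquad (u^1,\eta^1)=(u^+,\eta^+).
\]
In case (b), replace the $i$-th components by $(u^0_i,\eta^0_i)=(0,-\eta_i)$ and $(u^1_i,\eta^1_i)=(u_i,0)$. In both cases $u^1-u^0=u$, $\eta^1-\eta^0=\eta$, and $u^0_{I_0}=0$. For small $t>0$ let
\[
x^0=\bar x,\qquad x^1=\bar x+t\xi,\qquad y^k=\bar y+t\eta^k,\quad k=0,1.
\]
Leaving the inactive inequalities unchanged, we shall perturb the data so that
\begin{equation}
\label{eq:interp}
\wt c(x^k)=tu^k,\qquad \nabla\wt f(x^k)=D\wt c(x^k)^Ty^k,\qquad k=0,1.
\end{equation}
For small $t$, this makes both points $x^k$ feasible and M-stationary, with the multipliers $y^k$ extended by zeros. Indeed, the inactive inequalities stay inactive, and for $j\in J$ we have:
\begin{itemize}
\item If $j\in P\cup Q_+$, then $\wt c_j(x^k)=0$. If $j\in Q_+$, also $y^k_j>0$.
\item If $j\in W$, then $\wt c_j(x^k)=tu^k_j\ge0$ and $y^k_j=t\eta^k_j\ge0$. Their product vanishes, as $u_j\eta_j\le0$.
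\item If $j\in I_0$, then $x^k_j=0$, except possibly for $x^1_i$ in case (b). There, $y^1_i=0$ and $\|x^1\|_0\le\|\bar x\|_0+1\le s$.
\end{itemize}

To obtain the first equation in \eqref{eq:interp}, set
\[
w=c(x^1)/t-u,\qquad \wt c(x)=c(x)+tu^0-w\,\xi^T(x-\bar x).
\]
Then $w\to0$ as $t\to0$. Since $u^0_{I_0}=w_{I_0}=0$, the components $x_{I_0}$ of $c$ are not altered, so this is a perturbation of $h$ and $g_{Q_0}$ only.

For the second equation, consider the residuals $v^k=\nabla f(x^k)-D\wt c(x^k)^Ty^k$. The mapping $(x,y)\mapsto\nabla f(x)-Dc(x)^Ty$ vanishes at $(\bar x,\bar y)$ and has the derivative $(H,-A^T)$ there. As $D\wt c=Dc-w\xi^T$, we get for $t\to0$:
\[
v^0\to0,\qquad b:=\frac{v^1-v^0}{t}=H\xi-A^T\eta+\xi w^T\eta+o(1)\to0 .
\]
The symmetric matrix $S=b\xi^T+\xi b^T-(b^T\xi)\,\xi\xi^T$ satisfies $S\xi=b$ and $S\to0$. Therefore,
\[
\wt f(x)=f(x)-(x-\bar x)^Tv^0-\tfrac12(x-\bar x)^TS(x-\bar x)
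\]
has $\nabla\wt f(x^k)=\nabla f(x^k)-v^k$, as required.

As $t\to0$, these data converge to $(f,h,g)$ in the $C^2$-sense on every ball, and their distinct M-stationary points $x^0,x^1$ converge to $\bar x$. This excludes strong stability.
\end{proof}

The third lemma turns complementarity into an equation whose slopes lie in $\Delta$.

\begin{lemma}[Fischer--Burmeister function]
\label{lem:fb}
The function $\varphi(a)=a_1+a_2-\|a\|$ satisfies for all $a,a'\in\R^2$:
\begin{itemize}
\item[(i)] $\varphi(a)=0$ if and only if $a\ge0$ and $a_1a_2=0$;
\item[(ii)] $\varphi(a)-\varphi(a')=\omega^T(a-a')$ for some $\omega\in\Delta$;
\item[(iii)] $\varphi^2$ is differentiable at $a$, with gradient $2\varphi(a)\,\omega$ for some $\omega\in\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), square the equation $a_1+a_2=\|a\|$. For (ii), note that $\varphi(a)=\min_{\omega\in\Delta}\omega^Ta$. If $\omega_0$ and $\omega_1$ attain the minimum for $a$ and $a'$, respectively, then
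\[
\omega_0^T(a-a')\le\varphi(a)-\varphi(a')\le\omega_1^T(a-a'),
\]
so a convex combination of them gives equality. For (iii), use $\nabla\varphi(a)=(1,1)^T-a/\|a\|\in\Delta$ if $a\ne0$, and $\varphi(a)^2=O(\|a\|^2)$ at the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Necessity.} Suppose that ND3 fails, so $\|\bar x\|_0<s$ and $\bar\gamma_i=0$ for some $i\in I_0$. The homogeneous system
\[
H\xi=A^T\eta,\qquad (A\xi)_j=0,\quad j\in J\setminus\{i\},
\]
has one more unknown than it has equations. Hence, Lemma \ref{lem:bif}(b) applies.

Suppose that DS fails. By Lemma \ref{lem:det}, some $K(H,A,d)$ with $d\in\mathcal D$ has a kernel vector $(\xi,\eta)\ne0$. Thus, $H\xi=A^T\eta$, and $u=A\xi$ satisfies $\alpha_ju_j+\beta_j\eta_j=0$ for all $j$. For $j\notin W$ this reads $u_j=0$. For $j\in W$ it forces $u_j\eta_j\le0$, since $(\alpha_j,\beta_j)$ is nonnegative and nonzero. Hence, Lemma \ref{lem:bif}(a) applies.

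\medskip
\emph{Sufficiency.} Let ND3 and DS hold. By Lemma \ref{lem:det} and the compactness of $\mathcal D$, there are $\kappa>0$ and a closed ball $\mathcal U$ around $(H,A)$ such that
\begin{equation}
\label{eq:kappa}
\|K(H',A',d)\,z\|\ge\kappa\|z\|\qquad\mbox{for all }(H',A')\in\mathcal U,\ d\in\mathcal D,\ z\in\R^n\times\R^J.
\end{equation}
Choose $\rho,r,\delta_0>0$ so that, with $Z=B(\bar x,r)\times B(\bar y,\rho)$, every $\delta_0$-perturbation on $B(\bar x,r)$ satisfies:
\begin{itemize}
\item[(L1)] On $Z$, the pair $\big(D^2\wt f(x)-\sum_{j}y_jD^2\wt c_j(x),\,D\wt c(x)\big)$ lies in $\mathcal U$.
\item[(L2)] On $Z$, we have $x_i\ne0$ for $i\notin I_0$, $\wt g_q(x)>0$ for $q\notin Q_0$, and $y_j\bar y_j>0$ whenever $\bar y_j\ne0$.
\item[(L3)] If $x\in B(\bar x,r)$ and $\nabla\wt f(x)=D\wt c(x)^Ty$, then $y\in B(\bar y,\rho)$.
\end{itemize}
By continuity, (L1) and (L2) hold whenever $\rho,r,\delta_0$ are small. For (L3), keep $\rho$ and decrease $r$ and $\delta_0$. Then $A'=D\wt c(x)$ has full row rank, and $y=(A'A'^T)^{-1}A'\nabla\wt f(x)$ is as close to $\bar y$ as we wish.

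Fix a $\delta$-perturbation on $B(\bar x,r)$ with $\delta\le\delta_0$. For $z=(x,y)\in Z$ define
\[
F(z)=\begin{pmatrix}\nabla\wt f(x)-D\wt c(x)^Ty\\ \big(F_j(z)\big)_{j\in J}\end{pmatrix},\qquad
F_j(z)=\begin{cases}\varphi\big(\wt c_j(x),y_j\big),&j\in W,\\ \wt c_j(x),&j\notin W.\end{cases}
\]
We claim that the M-stationary points of the perturbed problem in $B(\bar x,r)$ are exactly the $x$-parts of the zeros of $F$ in $Z$. If $F(x,y)=0$, then (L2) and Lemma \ref{lem:fb}(i) show that $x$ has the same support as $\bar x$, is feasible, and is M-stationary with the multipliers $y$ extended by zeros.

Conversely, let $x\in B(\bar x,r)$ be M-stationary. By (L2), its multipliers outside $J$ vanish. By (L3), the others form a vector $y$ with $(x,y)\in Z$. Feasibility and Lemma \ref{lem:fb}(i) give $F_j(x,y)=0$ for $j\in P\cup W$. For $j\in Q_+$, (L2) gives $y_j\ne0$, so $\wt c_j(x)=0$ by complementarity. If $\|\bar x\|_0<s$, the same argument applies to $j\in I_0$ because of ND3. If $\|\bar x\|_0=s$, then $x$ already has $s$ nonzero entries outside $I_0$, so again $x_{I_0}=0$. This proves the claim.

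\smallskip
\emph{Uniqueness.} Let $z,z'\in Z$, and let $(H',A')\in\mathcal U$ be the mean of the pair in (L1) over the segment joining them. The fundamental theorem of calculus and Lemma \ref{lem:fb}(ii) give $F(z)-F(z')=K(H',A',d)(z-z')$ for some $d\in\mathcal D$. By \eqref{eq:kappa},
\begin{equation}
\label{eq:main}
\|F(z)-F(z')\|\ge\kappa\|z-z'\|.
\end{equation}
Hence, $F$ has at most one zero in $Z$.

\smallskip
\emph{Existence.} Put $\bar z=(\bar x,\bar y)$. For the unperturbed data $F(\bar z)$ vanishes, and $\varphi$ is Lipschitz continuous. So $\|F(\bar z)\|\le C\delta$ with a constant $C$ independent of the perturbation. Let $\wt z$ minimize $\|F\|^2$ on the compact set $Z$. By \eqref{eq:main},
\begin{equation}
\label{eq:rate}
\kappa\|\wt z-\bar z\|\le\|F(\wt z)\|+\|F(\bar z)\|\le2C\delta .
\end{equation}
Given $\varepsilon\in(0,r]$, take $\delta$ so small that $2C\delta<\kappa\min(\varepsilon,\rho)$. Then $\wt z$ is an interior point of $Z$, and its $x$-part lies in $B(\bar x,\varepsilon)$. By Lemma \ref{lem:fb}(iii), $\|F\|^2$ is differentiable and
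\[
0=\nabla\|F\|^2(\wt z)=2K(H',A',d)^TF(\wt z)
\]
for some $d\in\mathcal D$, where $(H',A')$ is now the pair in (L1) at $\wt z$. This square matrix is nonsingular by \eqref{eq:kappa}. Thus, $F(\wt z)=0$, and $\bar x$ is strongly stable.
\end{proof}

The proof gives slightly more than the theorem states.

\begin{remark}[Rate and test perturbations]
By \eqref{eq:rate}, a strongly stable point satisfying CC-LICQ moves by at most $2C\delta/\kappa$ under a small $\delta$-perturbation. By Lemma \ref{lem:bif}, instability under CC-LICQ always shows as a loss of uniqueness. To detect it, quadratic perturbations of $f$ and affine perturbations of $h$ and $g$ suffice.
\end{remark}

We close by carrying out both cases of Lemma \ref{lem:bif} for Examples 1 and 2 of \citet{ls}.

\begin{example}[Instability]
Let $n=2$, $s=1$, $P=Q=\emptyset$, $f(x)=x_1^2+x_2^2$, and $\bar x=0$. Here ND3 fails, and case (b) applies with $i=1$, $\xi=e_1$, $\eta=2e_1$. We obtain $\wt f=f-2tx_1$ with the M-stationary points $(0,0)$ and $(t,0)$.

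Now let $n=3$, $s=2$, $P=\emptyset$, $g(x)=(x_1-1,x_2-1)$, $f=g_1^2+3g_1g_2+g_2^2+x_3^2$, and $\bar x=(1,1,0)$. The determinants in DS are $1,2,2,-5$. Case (a) applies with $\xi=(1,-1,0)$ and $\eta=-\xi$. After rescaling $t$, we obtain $\wt f=f+tg_1$ and $\wt g=(g_1,g_2+t)$. The points $(1,1,0)$ and $(1+t,1-t,0)$ are M-stationary, with $\mu=(t,0)$ and $\mu=(0,t)$, respectively.
\end{example}

\end{document}
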